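# Off-the-Shelf Acceleration of Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a majorization-minimization algorithm can be accelerated by extrapolating its iterates, without modifying its subproblems. Our first result is that it can whenever the surrogates are strongly convex and their curvature varies continuously. The rate improves from $O(1/n)$ to $O(n^{-2+\eta})$ for every $\eta>0$, and to $O(n^{-2})$ if the curvature is Lipschitz. The objective may be non-smooth and needs to be convex only after an unknown change of variables. Our second result drops continuity: nearly full acceleration survives arbitrary distortions of the metric and of the coordinates, of a small size that does not depend on the target accuracy. Without the Lipschitz assumption, some loss in the exponent is unavoidable.

## 1. Introduction

A majorization-minimization (MM) algorithm iterates a map $M$ that sends a point to the minimizer of an upper bound of the objective (Lange et al., 2000). Examples include EM (Dempster et al., 1977), DC programming, reweighted least squares and alternating minimization. These methods are often slow, and it is common to accelerate them "off the shelf", by combining values of $M$ linearly (Varadhan & Roland, 2008; Zhou et al., 2011; Henderson & Varadhan, 2019). Provable speed-ups for such accelerators typically rely on linearizing $M$ at the solution (Scieur et al., 2016).

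Mairal (2013) gave a global analysis for $\rho$-strongly convex surrogates whose approximation error is $L$-smooth. On convex problems, the plain iteration has rate $O(1/n)$. Extrapolation in the manner of Nesterov (2004) gives $O(1/n^2)$, but only under the condition $\rho\ge L$. This condition suits gradient and proximal gradient steps. It generally fails when the curvature of the surrogate adapts to the current point, which is a main reason for using MM.

In this paper, we remove that condition. We present:

- a momentum scheme with rate $O(n^{-2})$ for every $\rho>0$, when the curvature is Lipschitz;
- a nested scheme with rate $O(n^{-2+\eta})$ for every $\rho>0$, when the curvature is only uniformly continuous;
- the same rate with no continuity at all, when $\rho\ge(1-\delta)L$ and $\delta>0$ depends only on $\eta$;
- a lower bound showing that $\eta$ cannot be set to zero in the last two results.

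The bounds do not depend on the dimension. They also cover non-convex objectives with *hidden convexity* (Fatkhullin et al., 2025), without access to the convexifying map.

Earlier approaches need more access or smaller errors. Catalyst (Lin et al., 2015) and accelerated Bregman methods (Auslender & Teboulle, 2006) change the subproblem. Variable-metric FISTA (Bonettini et al., 2016) assumes summable changes of the metric. For relative gradient errors, the accelerated rates of Gannot (2022) and Vasin et al. (2023) require a tolerance that vanishes as the condition number grows. Acceleration under relative smoothness alone is impossible (Dragomir et al., 2022; Aguirre & Ostrovskii, 2026).

## 2. Basic Setting

We minimize a continuous function $f:\mathbb R^p\to\mathbb R$ over a closed convex set $\Theta$, starting from $\theta_0\in\Theta$. The minimum $f^\star$ is attained on a set $\Theta^\star$.

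**Definition 2.1 (First-Order Surrogate; Mairal, 2013).** A function $g$ is a majorant surrogate in $\mathcal S_{L,\rho}(f,\kappa)$ if it is $\rho$-strongly convex and the error $h=g-f$ is nonnegative, vanishes at $\kappa$, and has an $L$-Lipschitz gradient.

Given such surrogates $g_\kappa=f+h_\kappa$, let $M(\kappa)=\arg\min_\Theta g_\kappa$. From now on we set $f=+\infty$ outside $\Theta$. Strong convexity of $g_\kappa$ and the bound $h_\kappa(\theta)\le\frac L2\|\theta-\kappa\|^2$ give Mairal's key inequality:
$$
f(M(\kappa))+\tfrac\rho2\|\theta-M(\kappa)\|^2\le f(\theta)+\tfrac L2\|\theta-\kappa\|^2\qquad\text{for all }\theta. \tag{1}
$$

**Definition 2.2 (Off-the-Shelf Scheme).** A scheme is off-the-shelf if each query to $M$, and each output, lies in $\theta_0+\operatorname{span}\{M(\kappa_i)-\kappa_i\}$, where the $\kappa_i$ are the earlier queries.

We use the following assumptions, where $\omega$ is a nondecreasing function with $\omega(0^+)=0$.

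**(A) Surrogates.** For every $\kappa\in\mathbb R^p$, $g_\kappa$ is a majorant surrogate in $\mathcal S_{L,\rho}(f,\kappa)$, with $\rho>0$.

**(B) Hidden convexity.** We have $f=F\circ c$, where $F$ is proper, closed and convex, and $c$ is a $C^1$ diffeomorphism of $\mathbb R^p$ with $\|c'\|,\|(c')^{-1}\|\le\Lambda$. Moreover, $\operatorname{dist}(\theta,\Theta^\star)\le R$ whenever $f(\theta)\le f(\theta_0)$.

**(C) Continuity.** The Jacobian $c'$ has modulus of continuity $\omega$, and one of the following holds:

- (C1) $\nabla^2h_\kappa(\theta)$ exists and has modulus $\omega$ in $(\kappa,\theta)$;
- (C2) $\Theta=\mathbb R^p$, and $\nabla^2g_\kappa(\theta)$ exists, has norm at most $L$, and has modulus $\omega$ in $(\kappa,\theta)$.

Pairs $(\kappa,\theta)$ are compared by the larger of the two distances. We write $H_\kappa$ for the Hessian in (C1) or (C2) at $\theta=\kappa$. Its eigenvalues lie in $[0,L]$. Convex problems correspond to $c=\mathrm{id}$.

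### 2.1. Convergence Analysis

Fix the constants and the modulus in the assumptions. Let $\theta_n$ denote the output after $n$ evaluations of $M$. We call an exponent $\beta$ *attainable* if there is a constant $C$, independent of $p$ and of the instance, such that:

- one off-the-shelf scheme guarantees $f(\theta_n)-f^\star\le Cn^{-\beta}$ for all $n\ge1$;
- for each $\mu\in(0,1]$, one such scheme guarantees $f(\theta_n)-f^\star\le C\exp(-n\mu^{1/\beta}/C)$ on the instances with $f-f^\star\ge\frac\mu2\operatorname{dist}(\cdot,\Theta^\star)^2$.

The schemes may depend on the constants and on $\omega$, but they know neither $c$ nor $H_\kappa$. Plain MM attains $\beta=1$.

**Theorem 2.1 (Continuous Curvature).** *Under (A), (B) and (C), every $\beta<2$ is attainable. If $\omega$ is linear, then $\beta=2$ is attainable.*

**Theorem 2.2 (Arbitrary Small Distortions).** *Assume (A) and (B), with $\rho\ge(1-\delta)L$ and $\|c'-\mathrm{id}\|\le\delta$. If $\delta>0$ is below a universal constant, an exponent*
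$$
\beta=2-O\!\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)
$$
*is attainable.*

We prove both theorems by imitating a long proximal step with few evaluations of $M$.

**Definition 2.3 (Long Steps).** Let $B,m>1$. A family of off-the-shelf procedures indexed by $j\ge0$ provides $(B,m)$-long steps if the following holds for some constants $C_0\ge1$ and $\varepsilon_0>0$. Procedure $j$ evaluates $M$ at most $C_0m^j$ times. Started from a point $z$ with $f(z)-f^\star\le\varepsilon_0B^{-j}$, it returns a point $x$ such that
$$
f(z)-f(\theta)\le C_0\big(f(z)-f(x)+B^{-j}\|\theta-z\|^2\big)\quad\text{whenever }\|\theta-z\|^2\le\varepsilon_0. \tag{2}
$$

**Lemma 2.1 (From Long Steps to Rates).** *Under (A) and (B), $(B,m)$-long steps make $\beta=\log B/\log m$ attainable.*

### 2.2. Examples of Surrogate Functions

We indicate when the usual surrogates satisfy (C1) or (C2), assuming (A).

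**Quadratic Surrogates.** For an unconstrained problem, let $g_\kappa$ be quadratic with a bounded Hessian that is uniformly continuous in $\kappa$. Then (C2) holds, and $f$ need not be twice differentiable. This covers gradient descent and smoothed reweighted least squares.

**Proximal Gradient and DC Surrogates.** Here one term of $f$ is linearized. Condition (C1) holds when the Hessian of that term is uniformly continuous, however non-smooth the other term is. Penalized EM in an exponential family has this form. In that case $H_\kappa$ is the missing information, which may be singular.

**Jensen Surrogates.** With fixed weights, (C1) holds when the losses have uniformly continuous second derivatives.

**Variational Surrogates.** Let a function of two blocks be strongly convex in each, with a bounded and uniformly continuous Hessian. If the second block is unconstrained, the implicit function theorem gives (C1). Thus alternating minimization is covered.

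## 3. Momentum Scheme

When the curvature is Lipschitz, ordinary momentum with restarts is enough. We follow the usual accelerated analysis in a moving metric, as is done in Riemannian optimization (Ahn & Sra, 2020).

> **Algorithm 1: Momentum Scheme**
>
> **Input:** $z\in\Theta$; level $j$. Set $N=2^j$ and $x_{-1}=x_0=z$.
>
> For $k=1,\dots,N$: set $\kappa_k=x_{k-1}+(1-1/N)(x_{k-1}-x_{k-2})$ and $x_k=M(\kappa_k)$.
>
> **Output:** a point with the smallest value of $f$ among $x_0,\dots,x_N$.

**Proposition 3.1 (Lipschitz Analysis).** *Under (A), (B) and (C) with linear $\omega$, Algorithm 1 provides $(4,2)$-long steps.*

The proof adds up the changes of the metric along the trajectory. For a general modulus, this sum is of order $N\omega(1/N)$ and can be unbounded. A different scheme is then needed.

## 4. Nested Scheme

We approximate a long proximal step by an accelerated method whose iterations are shorter proximal steps, and we repeat this recursively. One level is an accelerated inexact proximal point method (Güler, 1992; Monteiro & Svaiter, 2013; Lin et al., 2015). Nested iterations are familiar from linear solvers (Axelsson & Vassilevski, 1989).

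Fix $t\le10^{-4}$ such that $1/t$ is an integer, and set
$$
\lambda=4t^2,\qquad \sigma=t^6,\qquad \gamma_j=\sigma^{-1}\lambda^{-j},\qquad A_k=(1-t)^{-k}.
$$
Let $m$ be the least integer with $A_m-1\ge t^{-3}$, and let $w_k=tA_k/(A_m-1)$. Then
$$
\sum_{k=1}^mw_k=1,\qquad w_k\ge t^4/2,\qquad m\le4t^{-1}\log(1/t). \tag{3}
$$

> **Algorithm 2: Nested Scheme $\mathrm{Prox}_j(z,x_0,y_0)$**
>
> **Input:** center $z$; warm start $x_0$; slope estimate $y_0$.
>
> **If $j=0$:** set $K=\sigma^{-2}$ and $x'_0=z$.
> 1. For $k=1,\dots,K$, compute $x'_k=M((1-\sigma)x'_{k-1}+\sigma z)$.
> 2. With $\bar x=\frac1K\sum_{k=1}^Kx'_k$, return $x=M(\bar x)$ and $v=\sigma(z-\bar x)$.
>
> **If $j\ge1$:** for $k=1,\dots,m$, compute
> 1. $\kappa_k=(1-t)x_{k-1}+t(z-\gamma_jy_{k-1})$ and $z_k=(1-\lambda)\kappa_k+\lambda z$;
> 2. $(x_k,v_k)=\mathrm{Prox}_{j-1}(z_k,x_{k-1},y_{k-1})$;
> 3. $y_k=(1-t)y_{k-1}+tv_k$.
>
> Then return $x=x_m$ and $v=\sum_kw_kv_k$.

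The algorithm has fixed coefficients and uses neither function values nor inner products. We may therefore analyze it in any Euclidean norm.

**Proposition 4.1 (Robust Analysis).** *Let $|\cdot|$ be a Euclidean norm and $\delta\le t^{12}$. Assume that $f=F\circ c$, where $F$ is proper, closed and convex and $c-\mathrm{id}$ is $\delta$-Lipschitz. Assume also that, for all $\kappa$ and $\theta$,*
$$
f(M(\kappa))+\tfrac{1-\delta}2|\theta-M(\kappa)|^2\le f(\theta)+\tfrac12|\theta-\kappa|^2. \tag{4}
$$
*Let $f(z)<\infty$, $(x,v)=\mathrm{Prox}_j(z,z,0)$ and $D=f(z)-f(x)$. Then $D\ge0$, every query lies within distance $4t^{-6}\sqrt{\gamma_jD}$ of $z$, and*
$$
f(z)-f(\theta)\le4D+|\theta-z|^2/\gamma_j\qquad\text{for all }\theta.
$$

The tolerance $\delta$ does not depend on the depth $j$. Bounding the errors level by level would not give this, since the bounds would accumulate. We show that a level is harmed only by the *variance* of the errors of its subcalls, and that it passes their *mean* to its caller. The errors thus form a martingale on the recursion tree. The variances of all levels together are at most the mean square error at the leaves.

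Proposition 4.1 also covers relative gradient errors. Let $f$ be convex and $L$-smooth, and let $\|\tilde g-\nabla f(\kappa)\|\le\alpha\|\nabla f(\kappa)\|$. By Young's inequality, the step $\kappa-\tilde g/(2L)$ satisfies (4) with $|\cdot|^2=2L\|\cdot\|^2$ and $\delta=2\alpha^2/(1-\alpha)^2$. For $\mu$-strongly convex $f$, taking $\gamma_j\ge8L/\mu$ gives complexity $O((L/\mu)^{1/2+\eta}\log(1/\varepsilon))$, with an admissible $\alpha>0$ that depends only on $\eta$.

Under (C), the hypotheses of Proposition 4.1 hold on small balls, in suitable norms. This yields the next result.

**Proposition 4.2 (Continuous Analysis).** *Under (A), (B) and (C), and for every admissible $t$, the calls $\mathrm{Prox}_j(z,z,0)$ provide $(1/\lambda,m)$-long steps.*

## 5. Lower Bound

To see that the losses above are necessary, we combine the polynomial method of Nemirovski & Yudin (1983) with a classical estimate for polynomials near a corner (Szegő, 1925).

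**Proposition 5.1 (Necessity of a Loss).** *Let $0<\rho\le L$, $n\ge1$ and $\beta=2-\frac2\pi\arcsin\frac{L-\rho}{L+\rho}$. There is a convex instance of (A) and (B), with $R=1$, on which every off-the-shelf scheme has*
$$
f(\theta_n)-f^\star\ge\frac{\rho}{512\,(n+1)^{\beta}}.
$$
*Moreover, let $\eta_n>0$ tend to zero. For some modulus $\omega$, the worst-case error under (A), (B) and (C), with $L=\Lambda=R=1$ and $\rho=1/2$, is at least $(n+1)^{-2+\eta_n}/1024$ for all large $n$.*

Hence both exponents in Theorem 2.1 are optimal for off-the-shelf schemes, and assumption (C) cannot be omitted from it.

## 6. Conclusion

Extrapolation alone gives an optimal or nearly optimal rate to MM algorithms whose strongly convex surrogates have continuous curvature. This remains true for non-smooth objectives that are convex only in unknown coordinates.

The constants of the nested scheme are far too large for practice, and we report no experiments. We have also not determined the best exponent for a fixed ratio $\rho/L<1$ without continuity. Theorem 2.2 and Proposition 5.1 show that it is below $2$ and tends to $2$ as $\rho/L\to1$.

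# Supplementary Material

**Outline.** Appendix A derives local inequalities from the assumptions. Appendix B proves the results of the paper. Constants in $O(\cdot)$ depend only on the constants of the assumptions, and on $t$ where it appears. We write $\|u\|_H^2=u^\top Hu$ and $\Delta=f(z)-f^\star$.

## A. Useful Mathematical Results

Given $x,\theta\in\Theta$, define the *hidden segment* $\theta_s=c^{-1}((1-s)c(x)+sc(\theta))$ for $s\in[0,1]$. Under (B),
$$
f(\theta_s)\le(1-s)f(x)+sf(\theta),\qquad\|\theta_s-x\|\le s\Lambda^2\|\theta-x\|. \tag{5}
$$
Its initial velocity is $\xi(x,\theta)=c'(x)^{-1}(c(\theta)-c(x))$. Under (C), splitting $c(\theta)-c(x')$ at $c(x)$ gives
$$
\xi(x',\theta)=\xi(x,\theta)+x-x'+O\big(\omega(\|x-x'\|)(\|x-x'\|+\|\theta-x\|)\big). \tag{6}
$$
In particular, $\xi(x',x)=x-x'+O(\omega(\|x-x'\|)\|x-x'\|)$.

**Lemma A.1 (Local Inequalities).** *Assume (A), (B) and (C). Let $x=M(\kappa)$, $d=\kappa-x$, $H=H_\kappa$ and $\theta\in\Theta$. Then*
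$$
f(\theta)\ge f(x)+d^\top H\xi(x,\theta)-\tfrac12\|d\|_H^2-O\big(\omega(\|d\|)\|d\|(\|d\|+\|\theta-x\|)\big). \tag{7}
$$
*Moreover, with $a=\|\theta-x\|+\|\theta-\kappa\|$,*
$$
f(x)+\tfrac12\max\big(\|\theta-x\|_H^2,\ \rho\|\theta-x\|^2\big)\le f(\theta)+\tfrac12\|\theta-\kappa\|_H^2+O(\omega(a)a^2). \tag{8}
$$

*Proof.* Under (C1), let $w=-\nabla h_\kappa(x)$, so that $\|w-Hd\|\le\omega(\|d\|)\|d\|$. The point $x$ minimizes $f+h_\kappa$. Using (5) and letting $s\to0$ gives $f(\theta)\ge f(x)+w^\top\xi(x,\theta)$, which implies (7).

Under (C2), let $w=\nabla f(\kappa)=\nabla g_\kappa(\kappa)-\nabla g_\kappa(x)$. It satisfies the same estimate, and $\|w\|\le L\|d\|$. Expanding $g_\kappa$ at $x$ gives
$$
f(\kappa)\ge f(x)+\tfrac12\|d\|_H^2-\tfrac12\omega(\|d\|)\|d\|^2.
$$
By (5), $f(\theta)\ge f(\kappa)+w^\top\xi(\kappa,\theta)$. Applying (6) with $x'=\kappa$ gives (7).

In (7), we may replace $\xi(x,\theta)$ by $\theta-x$ at a cost $O(\omega(a)a^2)$. Completing the square gives (8) for the first term of the maximum. The second term is smaller under (C2), since $H\succeq\rho\,\mathrm{id}$. Under (C1), it is handled by strong convexity of $g_\kappa$ and the expansion of $h_\kappa$ at $\kappa$. ∎

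## B. Proofs of Lemmas and Propositions

### B.1. Proof of Lemma 2.1

Let $f(z)\le f(\theta_0)$ and $\varrho=\operatorname{dist}(z,\Theta^\star)\le R$. We may assume $\varrho>0$. Consider the hidden segment from $z$ to a nearest minimizer. By (1) and (5), a plain step leaves a gap of at most
$$
\min_{s\in[0,1]}\ (1-s)\Delta+\tfrac12Ls^2\Lambda^4R^2.
$$
This is the recursion in Mairal (2013, Proposition 2.2). It gives a gap of at most $2L\Lambda^4R^2/(n+2)$ after $n\ge1$ steps. A constant number of plain steps therefore achieves $\Delta\le\varepsilon_0$.

Suppose now that $\Delta\le\varepsilon_0B^{-j}$. Apply (2) at $\theta_s$ with $s=\min\big(1,B^j\Delta/(2C_0\Lambda^4\varrho^2)\big)$. This is allowed because $\|\theta_s-z\|^2\le sB^j\Delta/(2C_0)\le\varepsilon_0$. We obtain
$$
f(z)-f(x)\ge s\Delta/(2C_0).
$$
While $\Delta\ge\varepsilon_0B^{-j-1}$, the number $s$ is bounded below by a positive constant. A fixed number of long steps of level $j$ thus achieves $\Delta\le\varepsilon_0B^{-j-1}$. Running levels $0,\dots,j$ in this way costs $O(m^j)$ evaluations, which gives the rate $O(n^{-\beta})$.

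Under quadratic growth, we stop increasing $j$ once $B^j\ge1/\mu$. Since $\Delta/\varrho^2\ge\mu/2$, each further long step contracts the gap by a constant factor. It costs $O(m^j)=O(\mu^{-1/\beta})$ evaluations. ∎

### B.2. Proof of Proposition 3.1

Assume $N^2\Delta\le\varepsilon_0$, with $\varepsilon_0$ small. Set
$$
\tau=1/N,\qquad u_k=x_k-x_{k-1},\qquad U_k=\max_{i\le k}\|u_i\|,\qquad D=f(z)-\min_kf(x_k)\le\Delta.
$$
Write $H_k=H_{\kappa_k}$ and $H_0=H_1$, so that $\|H_k-H_{k-1}\|=O(U_k)$.

**The steps are short.** Inequality (8) at $\theta=x_{k-1}$ gives
$$
f(x_k)+\tfrac12\max(\|u_k\|_{H_k}^2,\rho\|u_k\|^2)\le f(x_{k-1})+\tfrac12\|u_{k-1}\|_{H_{k-1}}^2+C_1U_k^3
$$
for a constant $C_1$. Since $u_0=0$, summing yields
$$
f(x_k)+\tfrac\rho2\|u_k\|^2\le f(z)+C_1NU_k^3. \tag{9}
$$
We show by induction that $NU_k\le\min(1,\rho/(4C_1))$ and $U_k^2\le4D/\rho$. If this holds at $k-1$, then (9) gives $f(x_{k-1})\le f(z)+D$. Inequality (1) at $\theta=x_{k-1}$ then gives $U_k^2=O(\Delta)$, so the first bound holds at $k$ when $\varepsilon_0$ is small. Now (9) gives $\frac\rho2U_k^2\le D+\frac\rho4U_k^2$, which is the second bound.

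**Comparison with $\theta$.** Fix $\theta\in\Theta$, and let
$$
U=U_N,\qquad Y=U+\tau\|\theta-z\|,\qquad\zeta_k=\tau\xi(x_k,\theta)-(1-\tau)u_k.
$$
We have $\tau\|\theta-x_k\|\le Y$, and hence $\|\zeta_k\|=O(Y)$. With $d_k=\kappa_k-x_k=(1-\tau)u_{k-1}-u_k$, equation (6) gives $\zeta_k-d_k=\zeta_{k-1}+O(UY)$.

Apply (7) at $x_{k-1}$ with weight $1-\tau$, and at $\theta$ with weight $\tau$:
$$
\begin{aligned}
(1-\tau)f(x_{k-1})+\tau f(\theta)&\ge f(x_k)+\tfrac12\|\zeta_k\|_{H_k}^2-\tfrac12\|\zeta_k-d_k\|_{H_k}^2-O(UY^2)\\
&\ge f(x_k)+\tfrac12\|\zeta_k\|_{H_k}^2-\tfrac12\|\zeta_{k-1}\|_{H_{k-1}}^2-O(UY^2).
\end{aligned}
$$
We sum over $k$, using $NU\le1$ and $f(x_k)\ge f(z)-D$. This gives
$$
f(z)-f(\theta)\le2D+O(Y^2)=O(D+\|\theta-z\|^2/N^2).\qquad∎
$$

### B.3. Proof of Proposition 4.1

The map $c$ is a bijection, and it changes distances by a factor in $[1-\delta,1+\delta]$. By (4), $f$ is finite at every value of $M$.

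Consider any call in the recursion, with parameter $\gamma$, input $(z,x_0,y_0)$ and output $(x,v)$. We attach to it an error vector $e$ and a minorant
$$
\ell(\theta)=\text{const}+\langle v-e,c(\theta)\rangle\le f(\theta).
$$
They are constructed in Step 1 for level $0$. At higher levels we set $\ell=\sum_kw_k\ell_k$ and $e=\sum_kw_ke_k$, where the subscript $k$ refers to the $k$-th subcall. With $\psi=f-\ell\ge0$, define
$$
G(\theta)=\frac{\psi(\theta)}\gamma+\frac{|\theta+\gamma v-z|^2}{2\gamma^2},\qquad
\Gamma=G(x),\qquad I=G(x_0)+\tfrac12|v-y_0|^2,\qquad Z=I+|v|^2.
$$
The quantity $\Gamma$ measures the inexactness of the output, as in Monteiro & Svaiter (2013). The quantity $I$ measures that of the warm start.

**Step 1: level zero.** We show that
$$
\Gamma\le10\sigma|v|^2,\qquad|e|^2\le160\sigma^2|v|^2, \tag{10}
$$
and that all queries lie within $2t^{-6}\gamma_0|v|$ of $z$.

Translate so that $z=0$, and let $\kappa_k=(1-\sigma)x'_{k-1}$. We have
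$$
|\theta-\kappa_{k+1}|^2=(1-\sigma)|\theta-x'_k|^2+\sigma|\theta|^2-\sigma(1-\sigma)|x'_k|^2.
$$
Since $\delta\le\sigma^2$, inequality (4) gives
$$
f(x'_k)+\tfrac{\sigma(1-\sigma)}2\big(|x'_k|^2+|\theta-x'_k|^2\big)\le f(\theta)+\tfrac\sigma2|\theta|^2+\tfrac12|\theta-\kappa_k|^2-\tfrac12|\theta-\kappa_{k+1}|^2.
$$
Let $\bar f$ and $S$ be the averages of $f(x'_k)$ and $|x'_k-\bar x|^2$. Since $\kappa_1=0$ and $K=\sigma^{-2}$, averaging gives
$$
\bar f+\tfrac{\sigma(1-\sigma)}2\big(|\bar x|^2+|\theta-\bar x|^2+2S\big)\le f(\theta)+\tfrac{\sigma(1+\sigma)}2|\theta|^2. \tag{11}
$$

The point $\hat x=c^{-1}(\frac1K\sum_kc(x'_k))$ satisfies $f(\hat x)\le\bar f$ and $|\hat x-\bar x|\le2\delta\sqrt S$. Taking $\theta=\hat x$ in (11) gives $S\le2|\bar x|^2$. Hence $|x'_k|^2\le3K|\bar x|^2$. As $|\bar x|=\gamma_0|v|$, this proves the claim on the queries.

Let $r=x-\bar x$. Inequality (4) with $\kappa=\bar x$ and $\theta=\hat x$ gives $f(x)+\frac18|r|^2\le\bar f+3\delta^2S$. Together with (11) and $v=-\sigma\bar x$, this yields
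$$
f(\theta)\ge f(x)+\tfrac18|r|^2+\langle v,\theta-\bar x\rangle-\tfrac32|v|^2-\tfrac32\sigma^2|\theta-\bar x|^2.
$$
Put $\xi=c(\theta)-c(x)$, so that $|\theta-\bar x-r-\xi|\le2\delta|\xi|$. We use the bounds
$$
|v||r|\le8|v|^2+\tfrac1{32}|r|^2,\qquad 2\delta|v||\xi|\le\tfrac12|v|^2+2\delta^2|\xi|^2,
$$
and $|\theta-\bar x|^2\le2|r|^2+2(1+2\delta)^2|\xi|^2$. They give, for every $\xi$,
$$
F(c(x)+\xi)\ge f(x)-\epsilon+\langle v,\xi\rangle-4\sigma^2|\xi|^2,\qquad\epsilon=10|v|^2-\tfrac1{16}|r|^2.
$$

Let $\xi^\star$ minimize $F(c(x)+\xi)-\langle v,\xi\rangle+4\sigma^2|\xi|^2$, and set $e=8\sigma^2\xi^\star$. Then $v-e\in\partial F(c(x)+\xi^\star)$, so
$$
F(c(x)+\xi)\ge f(x)-\epsilon+\langle v-e,\xi\rangle+|e|^2/(16\sigma^2).
$$
We define $\ell(\theta)=f(x)-\epsilon+\langle v-e,c(\theta)-c(x)\rangle$. Taking $\xi=0$ shows that $|e|^2\le16\sigma^2\epsilon$. Since $\Gamma=\sigma\epsilon+\frac12\sigma^2|r|^2$, we obtain (10).

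**Step 2: one level.** Consider a call of level at least one. Let $\bar I$ and $\bar\Gamma$ be the $w$-weighted averages of $I_k$ and $\Gamma_k$. Let $\tilde v_k=v_k-v$, $\tilde e_k=e_k-e$ and $V=\sum_kw_k|\tilde e_k|^2$. We show that
$$
\sum_kw_k|\tilde v_k|^2\le2\bar I, \tag{12}
$$
$$
\Gamma+\tfrac{t^2}4\bar I\le t^3I+11t\,\bar\Gamma+800t^{-4}V. \tag{13}
$$

Multiplying $f$, the minorants and the slopes by $\gamma$, we may assume that the call has parameter $1$ and its subcalls have parameter $\lambda$. Translating, we may assume $z=v$. Let $q_k=v-y_k$, so that
$$
q_k=(1-t)q_{k-1}-t\tilde v_k,\qquad\kappa_k=(1-t)x_{k-1}+tq_{k-1}.
$$
For a given $k$, write
$$
u=\tilde v_k+q_{k-1},\quad b=x_k-q_{k-1},\quad s=u+b,\quad d=x_k-x_{k-1},
$$
$$
r=(x_k+\lambda v_k-z_k)/\lambda,\qquad r'=r-d/\lambda.
$$
By the definitions,
$$
\Gamma_k=\frac{\psi_k(x_k)}\lambda+\frac{|r|^2}2,\qquad I_k=\frac{\psi_k(x_{k-1})}\lambda+\frac{|r'|^2+|u|^2}2,
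$$
$$
x_k-\kappa_k=(1-t)d+tb=\tfrac\lambda{1-\lambda}(r-s), \tag{14}
$$
$$
|q_k|^2=(1-t)|q_{k-1}|^2+t|\tilde v_k|^2-t(1-t)|u|^2. \tag{15}
$$
Since $\sum_kw_k\tilde v_k=0$, we have $A_mq_m=q_0$, and so $A_m|q_m|^2\le|q_0|^2$. Multiplying (15) by $A_k$ and summing proves (12).

For (13), let $E_k=\psi(x_k)+\frac12|x_k|^2+\frac12|q_k|^2$. Then $E_0=I$ and $E_m\ge\Gamma$. The functions $\pi_k=\psi-\psi_k$ satisfy $\sum_kw_k\pi_k=0$ and
$$
\pi_k(\theta)=\pi_k(0)+\langle\tilde v_k-\tilde e_k,c(\theta)-c(0)\rangle.
$$
Because $|c(\theta)-c(0)-\theta|\le\delta|\theta|$, it follows that
$$
E_k-(1-t)E_{k-1}\le t\pi_k(0)+\psi_k(x_k)-(1-t)\psi_k(x_{k-1})+Q_k+N_k, \tag{16}
$$
where
$$
\begin{aligned}
N_k&=(2|\tilde e_k|+\delta|\tilde v_k|)(|x_k|+|x_{k-1}|),\\
Q_k&=\langle\tilde v_k,x_k-(1-t)x_{k-1}\rangle+\tfrac12(|x_k|^2+|q_k|^2)-\tfrac{1-t}2(|x_{k-1}|^2+|q_{k-1}|^2).
\end{aligned}
$$

*The main term.* Using (15) and $s=\tilde v_k+x_k$, we find
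$$
\begin{aligned}
Q_k&=(1-t)\langle s,d\rangle-\tfrac{1-t}2|d|^2+\tfrac t2(|s|^2-|u|^2)+\tfrac{t^2}2|u|^2\\
&=\langle s,x_k-\kappa_k\rangle-\tfrac{1-t}2|d|^2-\tfrac t2|b|^2+\tfrac{t^2}2|u|^2.
\end{aligned}
$$
By (14), $\langle s,x_k-\kappa_k\rangle\le\lambda|r|^2-\frac\lambda2|s|^2$. Also $|u|^2\le2|s|^2+2|b|^2$. Therefore
$$
Q_k\le4t^2|r|^2-t^2|s|^2-\tfrac t4|b|^2.
$$
Equation (14) also gives $|r'|\le|r|+2|s|+|b|/(2t)$, and hence
$$
I_k\le\psi_k(x_{k-1})/\lambda+2|r|^2+7|s|^2+|b|^2/(2t^2).
$$
The last two bounds imply
$$
\psi_k(x_k)-(1-t)\psi_k(x_{k-1})+Q_k\le10t^2\Gamma_k-\tfrac{t^3}2I_k.
$$
Insert this into (16), multiply by $A_k/(A_m-1)=w_k/t$, and sum. The terms $\pi_k(0)$ cancel, and we obtain
$$
\Gamma+\tfrac{t^2}2\bar I\le t^3I+10t\,\bar\Gamma+t^{-1}\sum_kw_kN_k. \tag{17}
$$

*The error term.* Let $X_k=\sqrt{2(I_k+\Gamma_k)}$, which bounds $|r|$, $|r'|$ and $|u|$. Then $|d|\le2\lambda X_k$. Equation (14) can be written
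$$
\big(t+\tfrac\lambda{1-\lambda}\big)b=\tfrac\lambda{1-\lambda}(r-u)-(1-t)d,
$$
so $|b|\le24tX_k\le X_k$. Since $x_k=b+u-\tilde v_k$,
$$
|x_k|\le|\tilde v_k|+2X_k,\qquad|x_{k-1}|\le|\tilde v_k|+3X_k. \tag{18}
$$
Put $X=\bar I+\bar\Gamma$. By (12), (18) and the Cauchy–Schwarz inequality,
$$
t^{-1}\sum_kw_kN_k\le t^{-1}\big(20\sqrt{VX}+15\delta X\big)\le\tfrac{t^2}4X+800t^{-4}V.
$$
Together with (17), this proves (13).

**Step 3: summing over the tree.** We show that every call satisfies
$$
\Gamma\le t^3Z,\qquad|e|^2\le t^3Z, \tag{19}
$$
and that $\bar I\le8tZ$ above level zero. At level zero, (19) follows from (10).

From a call of level $j\ge1$, descend the tree at random, choosing subcall $k$ with probability $w_k$ each time. Let a superscript $(i)$ denote the call reached at level $i$, and let $\Sigma=\sum_{i<j}\mathbb E I^{(i)}$. Both $v^{(i)}$ and $e^{(i)}$ are martingales as $i$ decreases. Orthogonality of their increments and (12) give
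$$
\mathbb E|v^{(0)}|^2\le|v|^2+2\Sigma,\qquad|e|^2+\sum_{i=1}^j\mathbb EV^{(i)}=\mathbb E|e^{(0)}|^2.
$$
Take expectations in (13) and sum over $i=1,\dots,j$. Since $11t\le1$, the terms $\mathbb E\Gamma^{(i)}$ with $0<i<j$ can be dropped from both sides. Using (10),
$$
\begin{aligned}
\Gamma+\tfrac{t^2}4\Sigma&\le t^3(I+\Sigma)+(110t^7+128000t^8)\,\mathbb E|v^{(0)}|^2\\
&\le t^3(I+\Sigma)+t^4(|v|^2+2\Sigma).
\end{aligned}
$$
Hence $\Gamma+\frac{t^2}8\Sigma\le t^3Z$. This gives the bound on $\Gamma$, and $\bar I\le\Sigma\le8tZ$. Finally, $|e|^2\le160t^{12}(|v|^2+2\Sigma)\le t^3Z$.

**Step 4: location of the queries.** We show by induction that all queries of a call lie within $2t^{-6}\gamma\sqrt Z$ of its center. Step 1 covers level zero.

At higher levels we use the normalization of Step 2. From $w_k\ge t^4/2$, (12) and $\bar I\le8tZ$, we get $I_k\le16t^{-3}Z$ and $|\tilde v_k|^2\le32t^{-3}Z$. Thus
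$$
Z_k\le81t^{-3}Z,\qquad\lambda\sqrt{Z_k}\le36\sqrt{tZ}\le\tfrac12\sqrt Z.
$$
By (19), $X_k\le2\sqrt{Z_k}$. Since $z_k-z=x_k+\lambda v_k-\lambda r-v$, inequality (18) gives
$$
|z_k-z|\le2\sqrt Z+6\sqrt{Z_k}\le t^{-2}\sqrt Z.
$$
The queries of subcall $k$ therefore lie within $(t^{-2}+t^{-6})\sqrt Z$ of $z$, as required.

**Step 5: the outermost call.** Here $x_0=z$ and $y_0=0$, so $Z=\psi(z)/\gamma+2|v|^2$. Write $x-z=\gamma(r-v)$. By (19), both $|r|$ and $|e|$ are at most $t\sqrt Z$. Also $|v|^2\le Z/2$. Therefore
$$
\frac{\psi(z)}\gamma=\frac{D+\psi(x)+\langle v-e,c(x)-c(z)\rangle}\gamma\le\frac D\gamma-|v|^2+3tZ.
$$
It follows that $Z\le D/\gamma+(\frac12+3t)Z$, and so $Z\le3D/\gamma$. This shows $D\ge0$ and, by Step 4, the bound on the queries. Lastly,
$$
f(z)-f(\theta)\le\psi(z)+\ell(z)-\ell(\theta)\le\gamma Z+\sqrt Z\,|\theta-z|\le4D+|\theta-z|^2/\gamma.\qquad∎
$$

### B.4. Proof of Proposition 4.2

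A call of level $j$ makes $(K+1)m^j$ evaluations. Let $\delta=t^{12}$, and define
$$
|u|^2=\|u\|_{H_z}^2+\delta\rho\|u\|^2.
$$
This norm is equivalent to $\|\cdot\|$, uniformly in $z$. Let $\mathcal B_a$ be its closed ball of radius $a$ around $z$. We choose a small constant $r>0$ below, and assume $\Delta\le r^2/64$.

**The hypotheses hold locally.** Let $\kappa\in\mathcal B_r$, $\theta\in\mathcal B_r\cap\Theta$ and $x=M(\kappa)$. Inequality (1) at $z$ gives $\|x-z\|=O(r)$.

In (8), replace $H_\kappa$ by $H_z$, and bound the maximum from below by the average with weights $1-\delta$ and $\delta$. For small $r$, the total error is at most $\frac12\delta^2\rho(\|\theta-x\|^2+\|\theta-\kappa\|^2)$. Absorbing it gives (4) for these $\kappa$ and $\theta$.

Let $c_z=c'(z)^{-1}c$. After decreasing $r$, the map $c_z-\mathrm{id}$ is $\delta$-Lipschitz on $\mathcal B_r$ for $|\cdot|$. The radius $r$ depends only on $t$, $\omega$ and the constants of the assumptions.

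**Extension to the whole space.** Let $\Pi$ be the $|\cdot|$-projection onto $\mathcal B_r$, and set $\tilde c=\mathrm{id}+(c_z-\mathrm{id})\circ\Pi$. Let $\tilde F(\xi)=F(c'(z)\xi)$ if $|\xi-c_z(z)|\le r/2$, and $\tilde F(\xi)=+\infty$ otherwise. Then $\tilde f=\tilde F\circ\tilde c$ satisfies $\tilde f\ge f$. It equals $f$ on $\mathcal B_{r/3}$ and is infinite outside $\mathcal B_r$.

On $\mathcal B_{r/8}$, define $\tilde M=M$. Inequality (4) at $\theta=z$ shows that $M$ maps this ball into $\mathcal B_{r/3}$. So (4) holds for $\tilde f$, for these $\kappa$ and all $\theta$.

For any other $\kappa$, let $x=\tilde M(\kappa)$ be a minimizer of $\tilde f+\frac12|\cdot-\kappa|^2$. The hidden segment for $\tilde c$ from $x$ to $\theta$ satisfies $|\theta_s-x-s(\theta-x)|\le3\delta s|\theta-x|$. Letting $s\to0$ gives
$$
\tilde f(\theta)\ge\tilde f(x)+\langle\kappa-x,\theta-x\rangle-3\delta|\kappa-x||\theta-x|.
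$$
Young's inequality and $9\delta^2\le\delta$ yield (4) again.

**Conclusion.** Proposition 4.1 applies to $(\tilde f,\tilde M)$, with $D\le\Delta$. If $\Delta\le\varepsilon_0\lambda^j$ and $\varepsilon_0$ is small, all queries of that run lie in $\mathcal B_{r/8}$. By induction on the queries, the run coincides with the run that uses $M$. Its output lies in $\mathcal B_{r/3}$, where $\tilde f=f$. This gives (2). ∎

### B.5. Proofs of Theorems 2.1 and 2.2

By (3),
$$
\frac{\log(1/\lambda)}{\log m}\ge2-O\!\left(\frac{\log\log(1/t)}{\log(1/t)}\right),
$$
with a universal constant. Theorem 2.1 follows from Lemma 2.1, Proposition 3.1, and Proposition 4.2 with $t$ small.

For Theorem 2.2, inequality (1) gives (4) in the norm $\sqrt L\,\|\cdot\|$. Apply Proposition 4.1 with $1/t=\lfloor\delta^{-1/12}\rfloor$, and then Lemma 2.1. ∎

### B.6. Proof of Proposition 5.1

Let $\alpha=(L-\rho)/(L+\rho)$, $\phi=\arcsin\alpha$ and $\mu=(n+1)^{-\beta}/64$. Let $\mathcal P$ be the set of real polynomials of degree at most $n$ with $P(0)=1$.

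**A polynomial estimate.** We show that every $P\in\mathcal P$ satisfies
$$
\max_{a\in[\mu,1]}|P(e^{i\phi}a)|\ge1/2. \tag{20}
$$
Let $\mathcal V=\{ae^{\pm i\phi}:0\le a\le1\}$ and $T=\max_{\mathcal V}|P|\ge1$. On $|w|\ge1$, define with principal branches
$$
\Phi(w)=-\tfrac14w(1-1/w)^\beta(1+1/w)^{2-\beta}.
$$
It maps the unit circle into $\mathcal V$, and $\Phi(w)\sim-w/4$ at infinity. Since $\mathcal V$ is contractible, the argument principle shows that each $\zeta\notin\mathcal V$ equals $\Phi(w)$ for some $|w|>1$. The maximum principle for $P(\Phi(w))/w^n$ gives $|P(\zeta)|\le|w|^nT$.

Both numbers $|1\pm1/w|$ are at least $1-1/|w|$, and one of them is at least $1$. Hence $|\Phi(w)|\ge\frac14(1-1/|w|)^\beta$. So $|\zeta|\le16\mu$ forces $|w|\le1+1/n$, and $|P|\le3T$ on this disc. By the Schwarz lemma, $|P(\zeta)-1|\le T/4$ for $|\zeta|\le\mu$.

If $T\le2$, this gives (20) at $a=\mu$. If $T>2$, the maximum $T$ is attained outside the disc $|\zeta|\le\mu$, and (20) holds by conjugate symmetry.

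**The instance.** By (20) and the minimax theorem, some probability measure $\nu$ on $[\mu,1]$ satisfies $\int|P(e^{i\phi}a)|^2d\nu(a)\ge1/4$ for all $P\in\mathcal P$. Only finitely many moments of $\nu$ matter. By Carathéodory's theorem, we may therefore assume that $\nu$ has finitely many atoms $a_k$, with masses $\nu_k$.

Use one complex coordinate per atom, and regard the space as real. Set
$$
f(\theta)=\tfrac\rho2\sum_ka_k|\theta^k|^2,\qquad\theta_0^k=\sqrt{\mu\nu_k/a_k}.
$$
The initial sublevel set lies in the unit ball. Let $u=\nabla f(\kappa)/\max(\|\nabla f(\kappa)\|,\rho\mu/2)$, and define
$$
H_\kappa^{-1}w=\tfrac{L+\rho}{2L\rho}\big(w+i\alpha e^{i\phi}(w^*u)u\big).
$$
This real-linear map is symmetric, with eigenvalues in $[1/L,1/\rho]$. The quadratic tangent to $f$ at $\kappa$ with Hessian $H_\kappa$ is therefore a majorant surrogate in $\mathcal S_{L,\rho}(f,\kappa)$.

We have $1+i\alpha e^{i\phi}=e^{i\phi}\cos\phi$. So $M(\kappa)-\kappa$ is a real multiple of $e^{i\phi}\nabla f(\kappa)$ whenever $\|\nabla f(\kappa)\|\ge\rho\mu/2$.

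Every point with coordinates $P(e^{i\phi}a_k)\theta_0^k$, where $P\in\mathcal P$, has $f\ge\rho\mu/8$ and $\|\nabla f\|\ge\rho\mu/2$. By induction, the points reachable after $l\le n$ queries have this form with $\deg P\le l$. This proves the first claim.

**Continuous curvature.** Take $L=1$. For large $n$, choose $\rho_n\in[1/2,1)$ so that $\beta=2-\eta_n$. The corresponding $\alpha_n$ tends to zero. The map $\kappa\mapsto u$ is $(2/\mu)$-Lipschitz, so
$$
\|H_\kappa-H_{\kappa'}\|\le C\alpha_n\min(1,n^2\|\kappa-\kappa'\|)
$$
for a universal $C$. All these instances satisfy (A) with $\rho=1/2$, and (C2) with the single modulus $\omega(r)=C\sup_n\alpha_n\min(1,n^2r)$. Since $\alpha_n\to0$, we have $\omega(0^+)=0$. This proves the second claim. ∎
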